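# A One-Step Proof of the ICA Contrast with Known Source Kurtosis Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a noiseless, prewhitened mixture of independent real sources whose kurtoses are nonzero and of known sign. Phlypo, Zarzoso, Comon, D'Asseler and Lemahieu proved that the signed sum of the output kurtoses is a contrast, and that its maximisers are the signed permutations preserving the two sign groups. We obtain both statements from one identity, which writes the gap between the criterion and its maximum as a sum of nonnegative terms, one per matrix entry. No separate analysis of the permutation is needed.

**Key words:** contrast, blind source separation, independent component analysis, kurtosis

## 1 Introduction

Independent Component Analysis (ICA) aims to recover independent sources from their linear mixtures. Throughout this note, the sources $s_1,\dots,s_N$ are real and independent, with zero mean, unit variance and finite fourth moments. The mixture is noiseless and has full column rank. After prewhitening, the separator output can therefore be written as

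$$\boldsymbol y=\boldsymbol Q\boldsymbol s, \tag{1}$$

where the global filter $\boldsymbol Q$ is an $N\times N$ orthogonal matrix. A criterion is a *contrast* if it is maximal at $\boldsymbol Q=\boldsymbol I$ (domination) and if all its maximisers, called *trivial filters*, are signed permutations (discrimination).

Contrasts built on marginal cumulants go back to Comon [1]. The sum of the absolute output kurtoses was treated by Moreau and Macchi [2]; see also [3, Theorem 2(ii)]. Matching the kurtosis signs of a model to those of the sources is the subject of the one-bit-matching theorem of Liu, Chiu and Xu [4]. Phlypo et al. [5] weight each output kurtosis by a known, nonzero source kurtosis sign. They prove that the resulting sum is a contrast (their Proposition 1), and then that its trivial filters have two diagonal blocks (their Proposition 2). Journal treatments, including one with more general weights, followed in [6, 7].

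This note proves the two propositions of [5] together, under the same assumptions. The ingredients are classical: cumulants are additive, and the entries of an orthogonal matrix satisfy $Q_{ij}^4\le Q_{ij}^2$. The simplification is to keep the signs inside this comparison, so that a single equality condition gives both the permutation and its blocks. The proof is in Appendix A.

## 2 Methods

### 2.1 Output Kurtoses

For a centred variable $u$, put $c(u)=\mathrm E\{u^4\}-3\mathrm E\{u^2\}^2$. Then $c(au)=a^4c(u)$. If $u$ and $v$ are centred and independent, then

$$\mathrm E\{(u+v)^4\}=\mathrm E\{u^4\}+6\mathrm E\{u^2\}\mathrm E\{v^2\}+\mathrm E\{v^4\},$$

and hence $c(u+v)=c(u)+c(v)$. Sources and outputs have unit variance, so their kurtoses are $\kappa_j=c(s_j)$ and $T_i=c(y_i)$. Eq. (1) gives

$$T_i=\sum_{j}Q_{ij}^4\,\kappa_j. \tag{2}$$

### 2.2 Keeping the Signs in the Comparison

Assume that, for some $0\le p\le N$,

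$$\kappa_j>0\ \ \text{for } j\le p,\qquad \kappa_j<0\ \ \text{for } j>p, \tag{3}$$

and let $\varepsilon_j=\operatorname{sign}\kappa_j$. The criterion of [5] is

$$\Psi_p(\boldsymbol Q)=\sum_i\varepsilon_iT_i=\sum_{i,j}\varepsilon_i\kappa_jQ_{ij}^4. \tag{4}$$

We compare its $(i,j)$ term directly with $|\kappa_j|Q_{ij}^2$. The first is never larger, and for a nonzero entry the two agree only when

$$Q_{ij}^2=\varepsilon_i\varepsilon_j .$$

Since a square cannot equal $-1$, this one equation says both that the entry is $\pm1$ and that it joins an output and a source of the same sign group.

## 3 Results

All results assume (1) and (3), and concern exact kurtoses.

**Contrast and Trivial Filters.** The criterion $\Psi_p$ is maximal exactly when the first $p$ outputs are the sources of positive kurtosis and the remaining outputs are those of negative kurtosis, up to sign and to order within each group (Proposition 1). This is the main theorem of [5].

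**Extraction of One Group.** Maximising $T_1+\dots+T_p$ alone recovers the sources of positive kurtosis, without requiring the others to be separated (Proposition 2). This makes precise the remark on extraction in [5]. Cumulant contrasts for extracting a group of sources were studied earlier in [8].

**Approximate Maxima.** If $\Psi_p(\boldsymbol Q)$ falls short of its maximum by $\delta<\min_j|\kappa_j|$, then $\boldsymbol Q$ is within squared Frobenius distance $2\delta/\min_j|\kappa_j|$ of a trivial filter (Proposition 3). A bound of this kind for the unweighted sum $\sum_{i,j}Q_{ij}^4$ appears in [9].

The last two results are by-products. The proof of the first does not use them.

## 4 Discussion

The proof in [5] has two stages. The first applies the triangle inequality, then $Q_{ij}^4\le Q_{ij}^2$, and deduces from the equality case that a maximiser is a signed permutation. Since the triangle inequality has erased the signs, a second stage is needed. It substitutes the permutation back into the criterion, forms another sum of nonnegative terms, splits the indices at $p$, and shows in turn that the two off-diagonal blocks vanish.

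One can shorten that route by quoting the theorem on absolute kurtoses [2, 3] and using $\Psi_p(\boldsymbol Q)\le\sum_i|T_i|$. But the quoted theorem then contains the first stage, and the signs must still be matched afterwards.

The proof in Appendix A needs neither the triangle inequality nor the second stage. It uses one comparison and one equality case, as does the standard argument for the special case of equal positive kurtoses (see, e.g., [10, Sect. 6.4]). The contrast, the theorem and the bound $Q_{ij}^4\le Q_{ij}^2$ all belong to the earlier work; only the shorter derivation is claimed here. The detailed comparison above is with [5], as the full texts of [6, 7] were not available to us.

## 5 Conclusion

For prewhitened independent sources with nonzero kurtoses of known sign, domination, discrimination and the two-block form of the trivial filters all follow from Eq. (6) below. The result describes the global maxima of the criterion. It makes no claim about the convergence of the pairwise algorithm of [5].

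## References

1. Comon, P.: Independent component analysis, a new concept? Signal Processing **36** (1994) 287–314
2. Moreau, E., Macchi, O.: High-order contrasts for self-adaptive source separation. Int. J. Adaptive Control and Signal Processing **10** (1996) 19–46
3. Miettinen, J., Taskinen, S., Nordhausen, K., Oja, H.: Fourth moments and independent component analysis. Statistical Science **30**(3) (2015) 372–390
4. Liu, Z.Y., Chiu, K.C., Xu, L.: One-bit-matching conjecture for independent component analysis. Neural Computation **16** (2004) 383–399
5. Phlypo, R., Zarzoso, V., Comon, P., D'Asseler, Y., Lemahieu, I.: A contrast for ICA based on the knowledge of source kurtosis signs. Research report I3S/RR–2007-13–FR (March 2007)
6. Zarzoso, V., Phlypo, R., Comon, P.: A contrast for independent component analysis with priors on the source kurtosis signs. IEEE Signal Processing Letters **15** (2008) 501–504
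7. Zarzoso, V., Comon, P., Phlypo, R.: A contrast function for independent component analysis without permutation ambiguity. IEEE Trans. Neural Networks **21**(5) (2010) 863–868
8. Cruces, S., Cichocki, A., Amari, S.: The minimum entropy and cumulants based contrast functions for blind source extraction. In: Proc. IWANN 2001, LNCS **2085** (2001)
9. Zhai, Y., Yang, Z., Liao, Z., Wright, J., Ma, Y.: Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. J. Machine Learning Research **21**(165) (2020) 1–68
10. Jin, D.: Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431 (2026)

## Appendix A. Proof of the Contrast Property

**Proposition 1** (Propositions 1 and 2 of [5]). *Under (1) and (3), every orthogonal $\boldsymbol Q$ satisfies $\Psi_p(\boldsymbol Q)\le\Psi_p(\boldsymbol I)$. Equality holds if and only if*

$$\boldsymbol Q=\boldsymbol\Lambda\begin{pmatrix}\boldsymbol P_1&0\\0&\boldsymbol P_2\end{pmatrix}, \tag{5}$$

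*where $\boldsymbol\Lambda$ is diagonal with entries $\pm1$, and $\boldsymbol P_1$, $\boldsymbol P_2$ are permutation matrices of orders $p$ and $N-p$.*

*Proof.* The columns of $\boldsymbol Q$ are unit vectors, so $\Psi_p(\boldsymbol I)=\sum_j|\kappa_j|=\sum_{i,j}|\kappa_j|Q_{ij}^2$. Subtracting (4) gives

$$\boxed{\;\Psi_p(\boldsymbol I)-\Psi_p(\boldsymbol Q)=\sum_{i,j}|\kappa_j|\,Q_{ij}^2\,\bigl(1-\varepsilon_i\varepsilon_jQ_{ij}^2\bigr).\;} \tag{6}$$

Every term is nonnegative because $Q_{ij}^2\le1$. The sum is zero if and only if every nonzero entry satisfies $Q_{ij}^2=\varepsilon_i\varepsilon_j$, that is, equals $\pm1$ and lies in one of the two diagonal blocks. Since the rows and columns are unit vectors, this is exactly (5). ∎

Applying a filter (5) to the outputs only changes their signs and reorders outputs of equal weight, so it leaves $\Psi_p$ invariant.

The proof also covers complex sources and unitary $\boldsymbol Q$, with kurtosis $\mathrm{Cum}(u,u^*,u,u^*)$. Replace $Q_{ij}$ by $|Q_{ij}|$ in (2), (4) and (6), and let $\boldsymbol\Lambda$ have diagonal entries of unit modulus.

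## Appendix B. Extraction and Approximate Maxima

**Proposition 2.** *Under (1) and (3) with $p\ge1$, we have $\sum_{i\le p}T_i\le\sum_{j\le p}\kappa_j$. Equality holds if and only if $y_1,\dots,y_p$ are $s_1,\dots,s_p$ up to order and sign.*

*Proof.* By (2) and (3),

$$\sum_{i\le p}T_i=\sum_{i\le p}\sum_{j}\kappa_jQ_{ij}^4\le\sum_{j\le p}\kappa_j\sum_{i\le p}Q_{ij}^2\le\sum_{j\le p}\kappa_j .$$

The first inequality holds term by term. It is an equality if and only if every nonzero entry of the first $p$ rows equals $\pm1$ and lies in the first $p$ columns. These rows are orthonormal, so this means that they are the first $p$ coordinate vectors, up to order and sign. The second inequality is then an equality too. ∎

Symmetrically, maximising $-\sum_{i>p}T_i$ extracts the sources of negative kurtosis.

**Proposition 3.** *Under (1) and (3), let $\delta=\Psi_p(\boldsymbol I)-\Psi_p(\boldsymbol Q)$ and $\kappa_*=\min_j|\kappa_j|$. If $\delta<\kappa_*$, then some matrix $\boldsymbol G$ of the form (5) satisfies $\|\boldsymbol Q-\boldsymbol G\|_F^2\le2\delta/\kappa_*$.*

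*Proof.* Let $m_j=\max_i\varepsilon_i\varepsilon_jQ_{ij}^2\le1$, attained at $i=\pi(j)$. Column $j$ contributes at least $|\kappa_j|(1-m_j)$ to (6), so

$$\sum_j(1-m_j)\le\delta/\kappa_*<1 .$$

Hence each $m_j$ is positive, which gives $\varepsilon_{\pi(j)}=\varepsilon_j$ and $m_j=Q_{\pi(j)j}^2$. Also $m_j+m_k>1$ for $j\ne k$. As the rows have unit norm, $\pi$ is injective.

Put $G_{\pi(j)j}=\operatorname{sign}Q_{\pi(j)j}$, with zeros elsewhere. Then $\boldsymbol G$ has the form (5), and

$$\|\boldsymbol Q-\boldsymbol G\|_F^2=2\sum_j\bigl(1-\sqrt{m_j}\bigr)\le2\sum_j(1-m_j)\le2\delta/\kappa_* .\qquad∎$$
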